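# A Short Proof for Private and Scalable $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong (NeurIPS 2022) showed that Euclidean $k$-means and $k$-median can be approximated under differential privacy in $O(1)$ rounds of massively parallel computation and near-linear work. The ratio is either $O(1)$, with additive error about $k^{2.5}+k^{1.01}\sqrt d$, or arbitrarily close to the best non-private ratio, with additive error $\mathrm{poly}(k,d)$.

We give one elementary proof of both results. We group the points by the heavy grid cells of a random projection, and release the size, mean and variance of each group in the original space. These statistics bound the cost of every solution from above, and the bound has to be tight at only one optimal solution. The proof uses no earlier private clustering algorithm, no coreset construction, no private convex optimization, and no theorem on dimension reduction for clustering.

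## 1 Introduction

Clustering is often applied to data that is both sensitive and too large for one machine. Differential privacy (DP) [2] is the standard answer to the first difficulty, and the massively parallel computation (MPC) model is the standard setting for the second.

Given $n$ points $\mathcal X$ in the ball of radius $\Lambda$ about the origin of $\mathbb R^d$, we seek a set $\mathcal C$ of at most $k$ centers minimizing
$$\mathrm{cost}(\mathcal X;\mathcal C)=\sum_{x\in\mathcal X}\mathrm{dist}(x,\mathcal C)^p .$$
Here $p=1$ for $k$-median and $p=2$ for $k$-means. A solution has *ratio* $\alpha$ and *additive error* $U$ if its cost is at most $\alpha\cdot\mathrm{OPT}+U\Lambda^p$.

Cohen-Addad et al. [1] obtained near-optimal accuracy, work and round complexity simultaneously. They compute a bicriteria solution, sample from rings around its centers, run a sequential private algorithm on each sample, and merge the results. All of this happens in $O(\log k)$ dimensions, so the centers must then be lifted back to $\mathbb R^d$. Their two theorems need different versions of these steps. Together the proofs rely on:

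- the private clustering algorithm of Kaplan and Stemmer [4];
- the theorem of Makarychev, Makarychev and Razenshteyn [6] that a random projection preserves the cost of every $k$-partition;
- approximate nearest neighbor structures, lattice covers, sampling bounds and MPC coresets;
- private quantiles and private empirical risk minimization.

We prove both theorems without any of these tools. Beyond elementary probability, we use the Gaussian mechanism, basic composition, MPC sorting and prefix sums, and one non-private clustering algorithm at the end.

### 1.1 Other Related Work

Ghazi, Kumar and Manurangsi [5] first matched the non-private ratio, and Nguyen [10] gave a short reduction from this goal to private constant-factor approximation. For $k$-means, Chang et al. [7] and Chaturvedi, Jones and Nguyen [8] matched it using noisy counts on a hierarchy of nets or grids. Their algorithms are the closest to ours. Like [1, 5], they cluster the projected points and use [6] to justify the lift.

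Dupré la Tour, Henzinger and Saulpic [9] gave a unified treatment of many models, including MPC. For constant ratio they obtain additive error about $k\sqrt d$, which is better than both [1] and the present paper. Their building blocks are a private version of the Mettu–Plaxton greedy algorithm, the reduction of [10], and cost-preserving dimension reduction. Their general lifting lemma loses a factor of $2$ for $k$-median. The recent dynamic algorithm of Andersson et al. [11] also lifts through [6].

Several of our ingredients are borrowed.

- Heavy grid cells go back to Frahling and Sohler [12]. Our Lemma B.1 reproves the level-by-level count of [1, Appendix B] on finer, unshifted grids, like those of [8].
- Noisy averages of hash buckets appear in [13] and in the practical algorithm of [14].
- Size, mean and variance are a classical summary for $k$-means [15, 16].
- Sohler and Woodruff [17] store residual distances for $k$-median in an extra coordinate. Fresh orthogonal coordinates also appear in hardness reductions [20].
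- Asking a projection to respect only the distances between one point and a fixed set is in the spirit of [18, 19].
- Choosing among repetitions by a released cost estimate is done in [9, 11].

Our contribution is to use the root-mean-square cost of the groups as a one-sided surrogate for both objectives, and to show directly that it is tight at the optimum. This eliminates the lifting step.

### 1.2 Our Results

Fix a constant $\theta>0$. As in [1], there are $n^{1-\theta}$ machines, each storing $\tilde O(n^\theta)$ points of $\mathbb R^d$. Both guarantees below hold *with overwhelming probability*, meaning $1-n^{-c}$ for any desired constant $c$.

**Theorem 1.1.** *There is an $(\varepsilon,\delta)$-DP algorithm for $k$-means (or $k$-median) with ratio $O(1)$ and additive error $k^{1.01}\sqrt d\cdot\varepsilon^{-1}\mathrm{poly}(\log n,\log\delta^{-1})$. If a machine can store $k^{1.01}\mathrm{poly}(\log n)$ points, it takes $O(1)$ MPC rounds, total time $\tilde O(nd)+\mathrm{poly}(k)$, and time $\tilde O(n^\theta d)+\mathrm{poly}(k)$ per machine.*

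**Theorem 1.2.** *Suppose $k$-means (resp., $k$-median) has a polynomial-time $\rho$-approximation, and let $\rho'>\rho$ be a constant. Then the same problem has an $(\varepsilon,\delta)$-DP algorithm with ratio $\rho'$ and additive error $\mathrm{poly}(k)\sqrt d\cdot\varepsilon^{-1}\mathrm{poly}(\log n,\log\delta^{-1})$. If a machine can store $\mathrm{poly}(k,d,\log n)$ points, it takes $O(1)$ MPC rounds, total time $\tilde O(nd)$, and time $\tilde O(n^\theta d)$ per machine.*

These imply Theorems 1.1 and 1.2 of [1]. Our first theorem also drops their $k^{2.5}$ error term and weakens their memory requirement of about $k^{1.5}+\sqrt d$ points. We have not optimized constants, and the ratio in Theorem 1.1 is a very large one.

### 1.3 Technical Overview and Roadmap

**Why lifting is expensive.** A clustering computed from projected points depends on the projection. To lift it, one proves that all clusterings are preserved at once, and then solves a private one-center problem in each cluster. For $k$-median both tasks are substantial.

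**Our approach.** For a nonempty group of points $G$ with mean $\mu$, define the root-mean-square distance
$$R_G(c)=\Big(\frac1{|G|}\sum_{x\in G}\|x-c\|^2\Big)^{1/2},\qquad\text{so that}\qquad R_G(c)^2=\|\mu-c\|^2+R_G(\mu)^2. \tag{1}$$
For a partition of $\mathcal X$ into groups, let
$$\Phi(\mathcal C)=\sum_G |G|\min_{c\in\mathcal C}R_G(c)^p,$$
where empty groups contribute $0$. By (1), $\Phi$ depends only on the size, mean and variance of each group. Moreover,
$$\sum_{x\in G}\|x-c\|^p\le |G|\,R_G(c)^p, \tag{2}$$
by Cauchy–Schwarz for $p=1$ and with equality for $p=2$. Hence $\mathrm{cost}(\mathcal X;\mathcal C)\le\Phi(\mathcal C)$ for every $\mathcal C$ and every partition.

It therefore suffices to find a partition into few groups such that $\Phi(\mathcal C^*)\approx\mathrm{OPT}$ for one optimal solution $\mathcal C^*$. Points whose projections share a small cell typically have a common nearly-closest center in $\mathcal C^*$, and lie at nearly equal distances from it. This is exactly when (2) is nearly tight. Proving it involves the projection of only $k+1$ points at a time.

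---

**Overall procedure.**

1. Partition the points by the heavy cells of a random projection (Section 3).
2. Release the size, mean and variance of each group in $\mathbb R^d$ (Section 4).
3. Approximately minimize the resulting estimate of $\Phi$ on one machine (Section 5).

---

The two theorems differ only in two parameters and in the non-private algorithm of Step 3. Complete proofs are in Appendices A–D.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *adjacent* if they differ by the insertion, deletion or replacement of one point. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(\mathcal X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal X')\in S)+\delta$$
for all adjacent $\mathcal X,\mathcal X'$ and all events $S$. As in [1], $0<\varepsilon,\delta\le\frac12$. We treat $n\ge\max(2,k)$ as a public upper bound on $|\mathcal X|$, and put $L=\lceil\log_2 n\rceil$.

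We use the following standard facts [3]. Post-processing preserves privacy, and privacy parameters add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

For counts we shift the truncated Laplace mechanism [21] so that it never overestimates. Put
$$\varepsilon_0=\frac{\varepsilon}{12L+20},\qquad \delta_0=\frac{\delta}{12L+20},\qquad \tau=2+2\lceil\varepsilon_0^{-1}\ln\delta_0^{-1}\rceil .$$
The *noisy count* of an integer $a\ge0$ is $\hat a=\max(0,\lceil a-\xi\rceil)$, where $\xi\in[0,\tau]$ is drawn afresh with density proportional to $e^{-\varepsilon_0|\xi-\tau/2|}$.

**Lemma 2.1.** *We always have $\max(0,a-\tau)\le\hat a\le a$. Releasing $\hat a$ is $(\varepsilon_0,\delta_0)$-DP with respect to changing $a$ by one.*

In particular, a zero count is reported as zero and needs no sampling.

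### 2.2 The Massively Parallel Computation (MPC) Model

In each round, a machine computes locally and then sends and receives $\tilde O(n^\theta d)$ words. Only the final output must be private. Arithmetic on reals, rounding, and sampling a scalar noise variable take unit time. *Near-linear time* means $\tilde O(n^\theta d)$ per machine, and hence $\tilde O(nd)$ in total.

**Theorem 2.2** ([22, 23]). *Sorting and prefix sums on $\tilde O(n)$ records of $\tilde O(d)$ words each take $O(1)$ rounds and near-linear time.*

By sorting on a key and taking prefix sums, we can do the following for all keys at once within the same bounds: add up the records with that key, rank them, or copy a value to all of them.

### 2.3 $k$-Means and $k$-Median Clustering

We scale so that $\Lambda=1$ and write $B$ for the unit ball. Projecting a center onto $B$ does not increase its distance to any point of $B$. We may therefore fix an optimal solution $\mathcal C^*\subset B$.

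As in [1], instances passed to a non-private algorithm may be weighted. Our weights are integers of size at most $n$. The algorithm assumed in Theorem 1.2 may be randomized, with constant success probability. For Theorem 1.1 we use ordinary local search.

**Theorem 2.3** ([24] for $p=1$, [25] for $p=2$). *Consider $N$ points in a metric space, with positive integer weights of total at most $n$. Single-swap local search gives an $O(1)$-approximation to the best choice of at most $k$ centers among these points. It uses $\mathrm{poly}(N,\log n)$ operations and distance evaluations, and $O(N)$ working space.*

These resource bounds refer to the usual implementation. It starts from a farthest-point traversal, which is an $O(n)$-approximation, and accepts only swaps that gain a $1/\mathrm{poly}(N)$ fraction of the cost.

### 2.4 Random Projections

Our two parameters are a constant $\gamma\in\{\frac12,\frac13,\dots\}$ and an integer $q\ge2$ with $q=O(\log n)$. Let $m=2q/\gamma$, and let $\Pi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries. The *distortion* $D(S)$ of a finite set $S$ is the least $D\ge1$ such that
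$$\|u-v\|/D\le\|\Pi u-\Pi v\|\le D\|u-v\|\qquad\text{for all }u,v\in S.$$
We need only the following moment form of the Johnson–Lindenstrauss lemma.

**Lemma 2.4.** *For every fixed nonempty finite $S\subset\mathbb R^d$, we have $\mathbb E\,D(S)^4\le|S|^{4/q}(1-\gamma)^{-2}$.*

## 3 A Preliminary Partition

Define
$$K=k\,(9/\gamma^4)^m,\qquad M=4(k+1)^{4/q}(1-\gamma)^{-2}-3,\qquad \kappa=M(1+219\gamma M).$$
The number $K$ controls how many groups there are, and $\kappa$ is the loss in the ratio.

**Theorem 3.1.** *Algorithm 1 takes $O(1)$ rounds and near-linear time, and partitions $\mathcal X$ into at most $K(L+1)+1$ groups. With probability at least $\frac12$,*
$$\Phi(\mathcal C^*)\le\kappa\cdot\mathrm{OPT}+252M\gamma^{-4}K\tau .$$

---

**Algorithm 1** Partitioning the points.

1. Draw $\Pi$. For each level $\ell=0,\dots,L$, tile $\mathbb R^m$ by a fixed grid of half-open cubes (*cells*) of diameter $2^{-\ell}$.
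2. Take a noisy count of the points $\Pi x$ in each cell.
3. At each level, *select* the $K$ cells with the largest positive noisy counts, or all such cells if there are fewer. Break ties in a fixed order.
4. Create one group for each selected cell and one *leftover* group. Put $x$ in the group of the smallest selected cell containing $\Pi x$, or in the leftover group if there is none.

---

The groups consist of the original points of $\mathbb R^d$. The projection plays no further role in the algorithm. The analysis is in Appendix B.

## 4 A Private Summary

A *summary* is a list of triples $(w,y,s)$, where $w$ is a positive integer, $y\in B$ and $s\ge0$. They stand for the size, mean and standard deviation of a group. In view of (1), we associate with a summary the objective
$$F(\mathcal C)=\sum_{(w,y,s)}w\,\big(\mathrm{dist}(y,\mathcal C)^2+s^2\big)^{p/2}.$$

**Theorem 4.1.** *Algorithm 2 is $(\varepsilon,\delta)$-DP and takes $O(1)$ rounds and near-linear time. It outputs at most $N=K(L+1)+1$ triples, of total weight at most $n$. For some $U=MK\sqrt d\cdot\varepsilon^{-1}\mathrm{poly}(\log n,\log\delta^{-1})$:*

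1. *With overwhelming probability, $\mathrm{cost}(\mathcal X;\mathcal C)\le F(\mathcal C)+U$ for all sets of centers $\mathcal C\subset B$.*
2. *With probability at least $\frac14$, $F(\mathcal C^*)\le\kappa\cdot\mathrm{OPT}+U$.*

Only the variance needs care. Unit noise in a sum of squared distances could change the $k$-median estimate by $\sqrt{|G|}$. We avoid this by counting each binary digit separately. The effect of the noise is then no worse than that of deleting a few points.

---

**Algorithm 2** Summarizing the groups.

Run Algorithm 1. Then, for each group $G$:

1. Let $w$ be the noisy count of $|G|$. If $w=0$, output nothing for $G$ and skip the remaining steps.
2. Draw $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma=6\varepsilon^{-1}\sqrt{\ln(3/\delta)}$. Let $y$ be the projection of $\frac1w\big(Z+\sum_{x\in G}x\big)$ onto $B$.
3. For $j=-2,\dots,2L$, let $n_j$ be the number of $x\in G$ for which the binary digit of $\|x-y\|^2$ with place value $2^{-j}$ is $1$. Put $V=\sum_j2^{-j}\hat n_j$.
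4. Output $(w,y,\sqrt{V/w})$.

---

The analysis is in Appendix C.

## 5 Constant and Arbitrarily Good Approximations in MPC

It remains to minimize $F$, which raises no privacy issue. Let $F^*$ be the minimum of $F$ over sets of at most $k$ centers. Both lemmas below take as input a summary with at most $N$ triples and total weight at most $n$.

**Lemma 5.1.** *In time $\tilde O(Nd)+\mathrm{poly}(N,\log n)$ and space $\tilde O(Nd)$, one can find at most $k$ centers $\mathcal C$ such that $F(\mathcal C)\le O(1)\cdot F^*$ with constant probability.*

**Lemma 5.2.** *Given a polynomial-time $\rho$-approximation for the clustering problem, in time $\mathrm{poly}(N,k,d,\log n)$ one can find at most $k$ centers $\mathcal C$ such that $F(\mathcal C)\le\frac{\rho}{1-\gamma}F^*$ with constant probability.*

For the first lemma we simply ignore $s$. For the second we realize $s$ as a displacement in $k/\gamma$ new orthogonal directions, too many for $k$ centers to follow.

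---

**Algorithm 3** Private clustering in MPC.

1. In parallel, run $T=\Theta(\log n)$ independent copies of Algorithm 2 with privacy parameters $(\varepsilon/T,\delta/T)$. Send the summaries to one machine, and call their objectives $F_1,\dots,F_T$.
2. Apply Lemma 5.1 (for Theorem 1.1) or Lemma 5.2 (for Theorem 1.2) to each summary. Project the centers onto $B$, obtaining $\mathcal C_1,\dots,\mathcal C_T$.
3. Return the $\mathcal C_i$ with the least value $F_i(\mathcal C_i)$.

---

Appendix D proves the two lemmas and deduces Theorems 1.1 and 1.2.

## A Preliminaries

*Proof of Lemma 2.1.* The bounds on $\hat a$ follow from $0\le\xi\le\tau$. On their common support, the densities of $a-\xi$ and $a+1-\xi$ are within a factor $e^{\varepsilon_0}$ of each other. The rest of either support is an end interval of length $1$. The normalizing integral of the density is at least $2e^{-\varepsilon_0}\ge1$, so this interval has probability at most $e^{-\varepsilon_0(\tau/2-1)}\le\delta_0$. Rounding and clipping are post-processing. $\square$

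*Proof of Lemma 2.4.* For distinct $u,v\in S$, the ratio $Y_{uv}=\|\Pi u-\Pi v\|^2/\|u-v\|^2$ is distributed as $\chi_m^2/m$. Its moments
$$\mathbb E\,Y_{uv}^{q}=\prod_{i=0}^{q-1}\Big(1+\frac{2i}m\Big),\qquad \mathbb E\,Y_{uv}^{-q}=\prod_{i=1}^{q}\Big(1-\frac{2i}m\Big)^{-1}$$
are both at most $(1-\gamma)^{-q}$, because $2q/m=\gamma$. We have
$$D(S)^{2q}\le1+\sum_{\{u,v\}}\big(Y_{uv}^q+Y_{uv}^{-q}\big),$$
and the right side has at most $|S|^2$ terms. Thus $\mathbb E\,D(S)^{2q}\le|S|^2(1-\gamma)^{-q}$. Since $2q\ge4$, Jensen's inequality gives the claim. $\square$

## B Analysis of the Partition

We prove Theorem 3.1. The bound on the number of groups is immediate.

**Runtime:** The matrix $\Pi$ has $O(d\log n)$ entries, so it can be broadcast in $O(1)$ rounds along a tree of degree $n^\theta$. Each machine projects its points and creates one record for each point and level. By Theorem 2.2, we count the records in each occupied cell, add noise, and rank the cells within each level. We then tell each record whether its cell was selected, and sort the records by point to find the smallest selected cell of each point. This is a constant number of operations on $\tilde O(n)$ records, regardless of $K$.

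**Accuracy:** For $x\in\mathcal X$, let $c_x$ be a nearest center in $\mathcal C^*$, and put
$$D=D(\mathcal C^*),\qquad D_x=D(\mathcal C^*\cup\{x\}),\qquad v_x=D_x\|x-c_x\|,\qquad W=\sum_{x}D_x^4\|x-c_x\|^p .$$
Both $\|x-c_x\|$ and $\|\Pi x-\Pi c_x\|$ are at most $v_x$. Also $\sum_xv_x^p\le\sum_xD_x^2v_x^p\le W$.

By Lemma 2.4, the nonnegative variables $D^4-1$ and $W-\mathrm{OPT}$ have means at most $\frac{M-1}4$ and $\frac{M-1}4\mathrm{OPT}$ respectively. By Markov's inequality, with probability at least $\frac12$,
$$D^4\le M\qquad\text{and}\qquad W\le M\cdot\mathrm{OPT}. \tag{3}$$
The rest of the argument is deterministic.

Let $r_x$ be the diameter of the cell that defines the group of $x$, with $r_x=2$ in the leftover group. We first show that these diameters are small in total.

**Lemma B.1.** $\ \sum_xr_x^p\le6\gamma^{4p}W+7K\tau$.

*Proof.* Fix a level $\ell$ and let $r=2^{-\ell}$. A cell has volume $(r/\sqrt m)^m$, and a ball of radius $a$ has volume at most $(a\sqrt{2\pi e/m})^m$. The cells that meet a ball of radius $r/\gamma^4$ lie in the concentric ball of twice that radius. Their number is therefore at most $(2\sqrt{2\pi e}/\gamma^4)^m\le(9/\gamma^4)^m$. Applying this around each point of $\Pi\mathcal C^*$, we see that the points with $\gamma^4v_x\le r$ project into at most $K$ cells.

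The total noisy count of the selected cells is at least that of these cells. By Lemma 2.1, the number $u_\ell$ of points that project outside the selected cells of level $\ell$ thus satisfies
$$u_\ell\le K\tau+\big|\{x:\gamma^4v_x>2^{-\ell}\}\big| .$$

For each $x$, either $r_x=2^{-L}\le1/n$, or $r_x=2\cdot2^{-\ell}$ for a level $\ell$ at which the cell of $\Pi x$ is not selected. For any $a\ge0$, a geometric series gives $\sum_{\ell:\,2^{-\ell}\le a}(2\cdot2^{-\ell})^p\le6a^p$. Using this with $a=1$ and with $a=\gamma^4v_x$,
$$\sum_xr_x^p\le1+\sum_{\ell=0}^L(2\cdot2^{-\ell})^pu_\ell\le1+6K\tau+6\gamma^{4p}\sum_xv_x^p .\qquad\square$$

Next we serve each group by a single optimal center.

**Lemma B.2.** $\ \Phi(\mathcal C^*)\le(1+\gamma)^2W+36D^2\gamma^{-2-p}\sum_xr_x^p$.

*Proof.* Fix a nonempty group $G$, and let $r$ be the common value of $r_x$ on $G$. Choose $z\in G$ with the least $v_z$, and put $c=c_z$ and $t=r+v_z$. Then $r\le t\le r+v_x$ for all $x\in G$. We claim that every $x\in G$ satisfies
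$$\|x-c\|\le D_x\,t\qquad\text{and}\qquad\|x-c\|\le D\,(t+2v_x). \tag{4}$$
In the leftover group both bounds hold because $\|x-c\|\le2\le t$. In any other group,
$$\|\Pi x-\Pi c\|\le\|\Pi x-\Pi z\|+\|\Pi z-\Pi c_z\|\le t .$$
This gives the first bound. The second follows from
$$\|x-c\|\le\|x-c_x\|+D\|\Pi c_x-\Pi c\|\le v_x+D(v_x+t).$$

Let $a_x=\max(1,\|x-c\|/t)$. The average of $a_x^2$ over $G$ is at least $1$, and $p/2\le1$, so
$$|G|\,R_G(c)^p\le|G|\,t^p\Big(\frac1{|G|}\sum_{x\in G}a_x^2\Big)^{p/2}\le\sum_{x\in G}a_x^2t^p .$$
We bound each term using (4).

- If $r\le\gamma v_x$, then $a_x\le D_x$ and $t\le(1+\gamma)v_x$. Hence $a_x^2t^p\le(1+\gamma)^2D_x^2v_x^p$.
- If $r>\gamma v_x$, then $a_x\le D(1+2v_x/r)\le3D/\gamma$ and $t\le2r/\gamma$. Hence $a_x^2t^p\le36D^2\gamma^{-2-p}r^p$.

Summing over all points of all groups proves the lemma. $\square$

We combine the two lemmas, using $\gamma^{3p-2}\le\gamma$ and $(1+\gamma)^2\le1+3\gamma D^2$, to obtain
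$$\Phi(\mathcal C^*)\le(1+219\gamma D^2)\,W+252D^2\gamma^{-4}K\tau .$$
Together with (3), this proves Theorem 3.1. $\square$

## C Analysis of the Summary

We prove Theorem 4.1. The total weight is at most $n$ because $w\le|G|$ for every group.

**Privacy:** Fix $\Pi$, which is independent of the data, and consider two adjacent datasets. At most $2(L+1)$ cell counts differ. Given the selected cells, the group of a point depends only on that point. So at most two group sizes differ, and the concatenation of the group sums changes by at most $2$ in $\ell_2$-norm. Given also the values $w$ and $y$, at most $2(2L+3)$ digit counts differ.

In all, at most $6L+10$ counts differ, each by one. By Lemma 2.1 and composition, the counts cost $(\varepsilon/2,\delta/2)$. By the choice of $\sigma$, the sums cost another $(\varepsilon/2,\delta/2)$.

**Runtime:** We add up the vectors $(1,x)$ in each group, copy $y$ to the members of the group, and add up their digit vectors. Theorem 2.2 covers all three operations.

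**Accuracy:** Fix a group $G$. If it outputs $(w,y,s)$, put $f(c)=w(\|y-c\|^2+s^2)^{p/2}$ and $A=L\tau+\|Z\|$. If it outputs nothing, put $f=0$ and $A=L\tau$.

**Lemma C.1.** *For every $c\in B$,*
$$\sum_{x\in G}\|x-c\|^p-O(A)\ \le\ f(c)\ \le\ |G|\,R_G(c)^p+O(A).$$

*Proof.* If $w=0$, then $|G|\le\tau$ and both bounds are trivial. Assume $w>0$. For $a>0$ and $b\ge0$, define
$$\psi(a,b)=a\big(\|y-c\|^2+b/a\big)^{p/2}=a^{1-p/2}\big(a\|y-c\|^2+b\big)^{p/2}.$$
This function is nondecreasing in both arguments, and $f(c)=\psi(w,V)$.

For $H\subseteq G$, let $Q_H=\sum_{x\in H}\|x-y\|^2$. We first show that
$$\big|\psi(|H|,Q_H)-|H|\,R_H(c)^p\big|=O(A)\qquad\text{if }H\ne\emptyset\text{ and }|G\setminus H|\le(2L+4)\tau . \tag{5}$$
Let $\mu_G$ and $\mu_H$ be the means of $G$ and $H$. We have $|G|-\tau\le w\le|G|$, and projection onto $B$ does not increase the distance to $\mu_G$. Therefore
$$\Big\|\sum_{x\in G}(x-y)\Big\|=|G|\,\|y-\mu_G\|\le2\tau+w\|y-\mu_G\|\le2\tau+\big\|Z+(|G|-w)\mu_G\big\|\le3\tau+\|Z\| .$$
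Deleting a point changes the sum on the left by a vector of norm at most $2$. So $\eta=\|y-\mu_H\|$ satisfies $|H|\eta=O(A)$.

By (1), the numbers $R_H(c)$ and $(\|y-c\|^2+Q_H/|H|)^{1/2}$ are the lengths of the vectors
$$\big(\|\mu_H-c\|,\ R_H(\mu_H),\ 0\big)\qquad\text{and}\qquad\big(\|y-c\|,\ R_H(\mu_H),\ \eta\big).$$
They differ by at most $2\eta$ and are both at most $3$, so their $p$th powers differ by at most $12\eta$. Multiplying by $|H|$ gives (5).

*Upper bound.* Noisy counts never overestimate, so $w\le|G|$ and $V\le Q_G$. Apply monotonicity and then (5) with $H=G$.

*Lower bound.* For each of the $2L+3$ digit positions, mark $\tau$ points of $G$ whose digit there is $1$, or all such points if there are fewer. Also mark any $\min(\tau,|G|)$ points of $G$. Let $H$ consist of the unmarked points.

There are at most $(2L+4)\tau$ marked points, and they contribute $O(A)$ to $\sum_{x\in G}\|x-c\|^p$. We may therefore assume $H\neq\emptyset$. By Lemma 2.1, $|H|\le w$, and at most $\max(0,n_j-\tau)\le\hat n_j$ points of $H$ have digit $1$ in position $j$. Each squared distance is at most $4$, and its digits beyond position $2L$ are worth at most $n^{-2}$. Hence $Q_H\le V+|H|/n^2$.

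Now (2), (5), and the subadditivity of $t\mapsto t^{p/2}$ give
$$\sum_{x\in H}\|x-c\|^p\le\psi(|H|,Q_H)+O(A)\le\psi(|H|,V)+|H|n^{-p}+O(A)\le f(c)+O(A).\qquad\square$$

Selected cells are occupied, so there are at most $n(L+1)+1$ groups. By the Gaussian tail bound $\mathbb P(\|Z\|>\sigma(\sqrt d+t))\le e^{-t^2/2}$, with overwhelming probability every group has $A\le A_0$, where
$$A_0=O\big(L\tau+\sigma\sqrt{d\log n}\big)=\sqrt d\cdot\varepsilon^{-1}\mathrm{poly}(\log n,\log\delta^{-1}).$$
On this event, take the minimum over $c\in\mathcal C$ in Lemma C.1 and sum over the groups. For all sets of centers $\mathcal C\subset B$, we get
$$\mathrm{cost}(\mathcal X;\mathcal C)-O(NA_0)\le F(\mathcal C)\le\Phi(\mathcal C)+O(NA_0).$$
The left inequality is part 1 of Theorem 4.1. The right inequality at $\mathcal C^*$, together with Theorem 3.1, is part 2. $\square$

## D Obtaining the Two Approximations

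If a summary is empty, then $F=0$ and any center is optimal. We assume below that it is not.

### D.1 Minimizing the Summary Objective

*Proof of Lemma 5.1.* Let $\mathcal Y$ consist of the points $y$ with weights $w$, and let $S=\sum ws^p$. For all $\mathcal C$,
$$\max\big(\mathrm{cost}(\mathcal Y;\mathcal C),S\big)\le F(\mathcal C)\le\mathrm{cost}(\mathcal Y;\mathcal C)+S .$$
So an $\alpha$-approximation for $\mathcal Y$ is an $(\alpha+1)$-approximation for $F$. Restricting the centers to $\mathcal Y$ loses a factor of at most $2^p$, as one sees by moving each center to its nearest point of $\mathcal Y$.

Project $\mathcal Y$ to $O(\log N)$ dimensions with a fresh matrix, using parameters $\frac12$ and $2+\lceil\log_2N\rceil$ in Lemma 2.4. Then $\mathbb E\,D(\mathcal Y)^4\le64$, so $D(\mathcal Y)\le4$ with probability at least $\frac34$. Run Theorem 2.3 on the projected points, and return the corresponding points of $\mathcal Y$. The projection takes time and space $\tilde O(Nd)$, and the search does not depend on $d$. $\square$

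*Proof of Lemma 5.2.* Let $t=k/\gamma$, and let $e_1,\dots,e_t$ be the standard basis of $\mathbb R^t$. Replace each triple $(w,y,s)$ by the $t$ points $(y,se_i)\in\mathbb R^{d+t}$, each of weight $w$. A solution of the form $\mathcal C\times\{0\}$ costs exactly $tF(\mathcal C)$. The $\rho$-approximation therefore finds at most $k$ centers $(c_j,z_j)$ of cost at most $\rho tF^*$. We return $\mathcal C=\{c_j\}$.

Write $z_j=\lambda_ju_j$ with $\|u_j\|=1$, and put $b_i=\min\big(1,\sum_j\langle u_j,e_i\rangle^2\big)$. Then $\sum_ib_i\le k$. For all $i$ and $j$,
$$\|se_i-z_j\|^2=s^2-2s\lambda_j\langle u_j,e_i\rangle+\lambda_j^2\ge s^2\big(1-\langle u_j,e_i\rangle^2\big)\ge s^2(1-b_i).$$
So the squared distance from $(y,se_i)$ to every center is at least $(1-b_i)(\mathrm{dist}(y,\mathcal C)^2+s^2)$. Since $(1-b_i)^{p/2}\ge1-b_i$, we conclude that
$$\rho tF^*\ge\sum_{i=1}^t(1-b_i)F(\mathcal C)\ge(t-k)F(\mathcal C)=(1-\gamma)\,t\,F(\mathcal C).\qquad\square$$

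### D.2 Proofs of Theorems 1.1 and 1.2

**Privacy:** By composition, the $T$ summaries in Algorithm 3 are jointly $(\varepsilon,\delta)$-DP. Everything else is post-processing.

**Accuracy:** Let $\alpha$ be the ratio of the lemma used in Step 2. Projecting centers onto $B$ does not increase $F_j$. By Theorem 4.1(2), each copy $j$ independently satisfies $F_j(\mathcal C_j)\le\alpha(\kappa\cdot\mathrm{OPT}+U)$ with constant probability. With overwhelming probability, some copy $j$ does so, and Theorem 4.1(1) holds for all copies. The returned solution $\mathcal C_i$ then satisfies
$$\mathrm{cost}(\mathcal X;\mathcal C_i)\le F_i(\mathcal C_i)+U\le F_j(\mathcal C_j)+U\le\alpha\kappa\cdot\mathrm{OPT}+(\alpha+1)U. \tag{6}$$
Dividing $\varepsilon$ and $\delta$ by $T$ does not change the stated form of $U$.

**Parameters and runtime for Theorem 1.1:** Take
$$\gamma=\tfrac12,\qquad q=2+\Big\lfloor\frac{\log_2(k+1)}{2900}\Big\rfloor .$$
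Then $(k+1)^{4/q}=O(1)$, so $M$ and $\kappa$ are $O(1)$. Also $K=k\cdot144^{4q}\le k\cdot2^{29q}=O(k^{1.01})$. With $\alpha=O(1)$ from Lemma 5.1, (6) gives the claimed ratio and additive error.

Computing the summaries takes $O(1)$ rounds and near-linear time. We have $N=O(k^{1.01}\log n)$, so by the memory assumption the summaries and the workspace of Lemma 5.1 fit on one machine. That machine spends time
$$T\cdot\big(\tilde O(Nd)+\mathrm{poly}(N,\log n)\big)\le\tilde O(n^\theta d)+\mathrm{poly}(k)$$
in Step 2.

Evaluating $F_i(\mathcal C_i)$ exactly in Step 3 could take time $Nkd$, so for this theorem we use an upper estimate $\tilde F_i$ instead. Assign each $y$ to the center $c(y)\in\mathcal C_i$ that is nearest after the projection of Lemma 5.1, and put
$$\tilde F_i=\sum_{(w,y,s)}w\big(\|y-c(y)\|^2+s^2\big)^{p/2}.$$
This takes time $O(Nd)+\mathrm{poly}(N)$. We always have $F_i(\mathcal C_i)\le\tilde F_i$. When that projection has distortion at most $4$, which is the success event of Lemma 5.1, we also have $\tilde F_i\le16^pF_i(\mathcal C_i)$, since $\mathcal C_i\subseteq\mathcal Y$. Choosing the copy with the least $\tilde F_i$ therefore gives (6) with $16^p\alpha$ in place of $\alpha$. This proves Theorem 1.1. $\square$

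**Parameters and runtime for Theorem 1.2:** Take $q=\lceil\gamma^{-1}\ln(k+1)\rceil$. Then $(k+1)^{4/q}\le e^{4\gamma}$, so $M$ and $\kappa$ are $1+O(\gamma)$, uniformly in $k$. Fix a constant $\gamma$ small enough that $\rho\kappa/(1-\gamma)\le\rho'$. Then
$$K=(k+1)^{O(\gamma^{-2}\log\gamma^{-1})}=\mathrm{poly}(k),$$
and (6) with $\alpha=\rho/(1-\gamma)$ gives the claimed ratio and additive error.

Computing the summaries again takes $O(1)$ rounds and near-linear time. Steps 2 and 3 take time and space $\mathrm{poly}(k,d,\log n)$ on one machine. This is $\tilde O(n^\theta d)$ once the polynomial in the memory assumption is large enough. This proves Theorem 1.2. $\square$
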